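# A short proof of fast perfect sampling from linear extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber showed that an exactly uniform linear extension of any partial order on $n$ items can be drawn in expected time $O(n^3\ln n)$, when comparisons and random indices have unit cost. His algorithm rests on a bounding chain for the Karzanov/Khachiyan chain, whose earlier verifications examine the ways in which the partial order can block a move. We give a proof with no such analysis. Once linear extensions may contain holes, a step of the chain is an unconstrained transposition followed by a monotone clamp, so the coupling only has to be checked for unconstrained transpositions. We also show that complete coupling is detected with probability at least $1-\varepsilon$ after $(8/\pi^2)n^3\ln(n/\varepsilon)$ steps, which halves the original coefficient of $n^3\ln n$.

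*Keywords:* Linear extensions; Perfect simulation; Bounding chains; Monotone coupling

## 1. The problem

Let $\prec$ be a strict partial order on the items $[n]=\{1,\dots,n\}$, where $n\ge2$. A *linear extension* is a bijection $x:[n]\to[n]$ from items to positions such that $x(a)<x(b)$ whenever $a\prec b$. The task is to draw exactly uniformly from the set $\Omega$ of linear extensions. As in [6], testing whether $a\prec b$ and drawing a uniform index each take constant time.

Computing $|\Omega|$ is $\sharp P$ complete [2], but random samples can be used to approximate it [9]. Karzanov and Khachiyan [10] proved that the adjacent transposition chain on $\Omega$ mixes rapidly. Bubley and Dyer [3] obtained mixing time $O(n^3\ln n)$ for a variant, and Wilson [13] did so for the original chain. Recently Wang [12] used optimal transport to show that a different chain gives approximate samples in $O(n^2\ln n)$ operations at fixed accuracy.

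For exact samples, Felsner and Wernisch [4] applied the coupling from the past (CFTP) method of Propp and Wilson [11] to two-dimensional orders. Huber [6] handled all orders in expected time $O(n^3\ln n)$ by constructing a bounding chain. There is also a general reduction from rapid mixing to exact sampling [5], but it needs a mixing theorem as input and occasionally runs an exponential time computation.

The proof in [6] maintains a set of active items and two invariants, and checks the coupling in five cases with further subcases. Banks et al. [1] and Huber [8] wrote the bounding state as a word and condensed the coupling into one rule. The proof in [8] is the simplest we know of. It retains the active items and the invariants and has three cases, two of which work out which items could block a swap.

We reprove the main results of [6] for every partial order.

* The bounding chain detects complete coupling with probability at least $1-\varepsilon$ after $(8/\pi^2)n^3\ln(n/\varepsilon)$ steps (Theorems 4 and 5). The bound in [6] is the larger quantity $(8/\pi^2)n^3\ln(2n^2/[\pi\varepsilon])$.
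* An exactly uniform sample takes at most $1.76\,n^3(\ln n+1)$ constant time steps on average, and the number of steps has an exponential tail (Theorem 7).

The algorithm and the idea of following holes are Huber's [6], and the coupling rule is that of [1,8]. The sinusoidal test function goes back to Wilson [13], and the exactness argument is that of Propp and Wilson [11]. What is new is the reason that the bounding chain works. We keep all $n$ items in the bounding state, which makes it an object of the same kind as the state it bounds, with no active set or separate invariants. The identity (1) below then removes the partial order from the coupling argument.

## 2. The Karzanov/Khachiyan chain with holes

**Definition 1.** A *placement* is an injection $x:[n]\to\{1,2,\dots\}$ with $x(a)<x(b)$ whenever $a\prec b$. We write it as a word, with item $a$ in position $x(a)$ and a *hole* $*$ in each unused position before the last item.

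The linear extensions are the placements without holes. For a placement $x$, an index $i\in[n-1]$ and a bit $c\in\{0,1\}$, define $\phi(x,i,c)$ as follows.

> **Karzanov/Khachiyan step**
>
> If $c=0$, or if positions $i$ and $i+1$ hold comparable items, return $x$.
>
> Otherwise return $x$ with the symbols in positions $i$ and $i+1$ exchanged.

The result is a placement, since no comparable items change order. The Karzanov/Khachiyan chain takes this step on $\Omega$ with $(i,c)$ uniform. Each $\phi(\cdot,i,c)$ is an involution of $\Omega$, so the uniform distribution is stationary.

Fix $i$, and let $s$ be the transposition of the integers $i$ and $i+1$. If there were no order constraints, the step would send $x$ to the composition $s^cx$. The constraints leave item $a$ the room between
$$L_x(a)=\max_{b\prec a}x(b)+1\qquad\text{and}\qquad U_x(a)=\min_{b\succ a}x(b)-1,$$
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The true step clamps each item to this interval. Below, maxima, minima and inequalities of functions on $[n]$ are taken item by item.

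**Lemma 2.** *For every placement $x$,*
$$\phi(x,i,c)=\max\{L_x,\ \min\{s^cx,\ U_x\}\}.\tag{1}$$

**Proof.** Since $L_x\le x\le U_x$, both sides fix every item that $s^c$ does not move. Let $c=1$. The clamp stops an item going from $i$ to $i+1$ exactly when a successor of it is at $i+1$. It stops an item going from $i+1$ to $i$ exactly when a predecessor of it is at $i$. Both conditions say that the two positions hold comparable items. □

The right side of (1) is nondecreasing in each of its three arguments. This gives the coupling.

**Lemma 3.** *Let $x\le y$ be placements. Put $c'=1-c$ if some item $a$ has $x(a)=i$ and $y(a)=i+1$, and put $c'=c$ otherwise. Then $\phi(x,i,c')\le\phi(y,i,c)$.*

**Proof.** We have $L_x\le L_y$ and $U_x\le U_y$, so by (1) it suffices to show that $s^{c'}x\le s^cy$.

If there is no such $a$, we need $x\le y$ and $sx\le sy$. The latter holds because $(i,i+1)$ is the only pair of integers whose order $s$ reverses.

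If there is such an $a$, we need $sx\le y$ and $x\le sy$. Only $a$ moves right in passing from $x$ to $sx$, and it lands on $y(a)$. Only $a$ moves left in passing from $y$ to $sy$, and it lands on $x(a)$. □

## 3. The bounding chain

Relabel the items so that the word $12\cdots n$ is a linear extension. Sorting them by their number of predecessors does this in time $O(n^2)$. The bounding chain starts from
$$Y_0=\underbrace{*\cdots*}_{n-1}\,1\,2\cdots n .$$
It takes Karzanov/Khachiyan steps and discards each hole that reaches position $n$. A linear extension $x$ moves alongside the bounding state $y$ by the rule of Lemma 3.

> **Coupled step** for $(x,y)$, given $(i,c)$
>
> 1. If the item in position $i$ of $x$ is in position $i+1$ of $y$, set $c'\leftarrow1-c$. Otherwise set $c'\leftarrow c$.
> 2. Set $x\leftarrow\phi(x,i,c')$.
> 3. Set $y\leftarrow\phi(y,i,c)$.
> 4. If position $n$ of $y$ is a hole, delete it, shifting the later symbols one place left.

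Given $X_0\in\Omega$, let $(X_t,Y_t)$ be the result of $t$ steps driven by independent uniform pairs $(i,c)$. Lines 3 and 4 do not involve $x$, so $(Y_t)$ is a Markov chain that can be run without knowing $X_0$. For example, let $n=3$ with the single relation $1\prec3$. Taking $c=1$ and $i=2,2,1,2$ gives
$${*}{*}123\ \to\ {*}123\ \to\ {*}213\ \to\ 2{*}13\ \to\ 213 .$$

No exchange reaches past position $n$, so the part of $Y_t$ beyond that position is always a final segment of $12\cdots n$. In particular, all holes of $Y_t$ lie in $[n-1]$. If we store the first $n$ symbols and the length of this segment, a step takes constant time.

**Theorem 4.** *For every $X_0\in\Omega$, the process $(X_t)$ is the Karzanov/Khachiyan chain, and $X_t\le Y_t$ for all $t$. If $Y_t$ has no holes, then it bounds only one linear extension, and $X_t=Y_t$ for every $X_0$.*

**Proof.** Given the past and $i$, the decision to complement $c$ is already determined. Hence $c'$ is conditionally a fair bit, and $(X_t)$ has the required transitions.

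Initially $X_0\le n\le Y_0$. Lines 1–3 preserve $x\le y$ by Lemma 3. Line 4 keeps the items of $y$ in the same order, so $y$ remains a placement. Every item that it moves ends in a position at least $n$, so it also preserves $x\le y$.

Finally, the positions in any linear extension sum to $n(n+1)/2$. Two linear extensions with $x\le y$ are therefore equal. □

It remains to see how quickly the holes disappear.

**Theorem 5.** *The probability that $Y_t$ has a hole is at most $(n-1)\exp(-\pi^2t/[8n^3])$. For $0<\varepsilon\le1$, this is at most $\varepsilon$ once $t\ge(8/\pi^2)n^3\ln(n/\varepsilon)$.*

**Proof.** Follow the holes individually, including when two of them are exchanged. A hole is never blocked. It moves to each neighbouring position with probability $p=1/[2(n-1)]$ until it is deleted at $n$. Let $Q$ be the transition matrix of this killed walk on $[n-1]$. It is symmetric and nonnegative. One hole starts at each position of $[n-1]$, so the expected number of holes in $Y_t$ is $\mathbf 1^{\mathsf T}Q^t\mathbf 1$.

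Let $\theta=\pi/(2n-1)$ and $h(j)=\cos((j-\tfrac12)\theta)$. Then $h(0)=h(1)$, $h(n)=0$, and $h>0$ on $[n-1]$. So for every $j\in[n-1]$,
$$(Qh)(j)=h(j)+p\,[h(j-1)-2h(j)+h(j+1)]=\lambda h(j),\qquad \lambda=1-\frac{1-\cos\theta}{n-1}.$$
Conjugating $Q$ by $\operatorname{diag}(h)$ gives a nonnegative matrix with all row sums $\lambda$, so no eigenvalue of $Q$ exceeds $\lambda$ in modulus. As $Q$ is symmetric,
$$P(Y_t\text{ has a hole})\le\mathbf 1^{\mathsf T}Q^t\mathbf 1\le(n-1)\lambda^t .$$
Since $\pi/(2n)\le\theta\le\pi/n$,
$$1-\cos\theta\ge\frac{\theta^2}{2}\Bigl(1-\frac{\theta^2}{12}\Bigr)\ge\frac{\pi^2}{8n^2}\Bigl(1-\frac1n\Bigr).$$
Hence $\lambda\le1-\pi^2/(8n^3)\le\exp(-\pi^2/[8n^3])$. □

**Remark 6.** In the notation of [6], $R_t(a)=\min\{Y_t(a),n\}$, and $p_t$ is the number of items in the first $n$ positions of $Y_t$. Theorems 4 and 5 thus concern the same bounding chain as that paper. Coupling an arbitrary start with a uniform one shows that the bound of Theorem 5 also bounds the total variation distance of $X_t$ from uniform.

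## 4. Coupling from the past

The move made by $X_t$ depends on $Y_t$, so the coupling is non-Markovian in the sense of [6]. If we restart the bounding chain for each block of steps, however, the blocks define independent random maps of $\Omega$, and the ordinary CFTP argument applies to them.

A *block* is a list of
$$T=\lfloor(8/\pi^2)\,n^3(\ln n+1)\rfloor$$
independent uniform pairs $(i,c)$. It defines a map $F:\Omega\to\Omega$ that sends $X_0$ to $X_T$, with the bounding chain started from $Y_0$. Call the block *good* if $Y_T$ has no holes. By Theorem 4, the map of a good block is constant with value $Y_T$.

> **Perfect sampler**
>
> 1. Draw and store blocks $1,2,\dots$, running the bounding chain from $Y_0$ on each, until a good block $N$ appears. Let $y$ be its final state.
> 2. Replay blocks $N-1,\dots,1$ to compute $W=F_1\circ\cdots\circ F_{N-1}(y)$, where $F_j$ is the map of block $j$. Output $W$.

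**Theorem 7.** *For every partial order, the sampler stops with probability 1 and its output is exactly uniform on $\Omega$. The expected number of steps, replays included, is at most $1.76\,n^3(\ln n+1)$, so the expected running time is $O(n^3\ln n)$. For each integer $k\ge1$, the number of steps exceeds $k(16/\pi^2)n^3(\ln n+1)$ with probability at most $e^{-k}$.*

**Proof.** By Theorem 5, a block fails to be good with probability at most
$$(n-1)\exp\Bigl(-\ln n-1+\frac{\pi^2}{8n^3}\Bigr)\le e^{-1}\Bigl(1-\frac1n\Bigr)e^{1/n}\le e^{-1}.$$
So $P(N>k)\le e^{-k}$, and $N$ is finite with probability 1.

Regard the blocks as an infinite independent sequence, and let $Z$ be uniform on $\Omega$ and independent of them. By Theorem 4, applying $F_j$ to an independent uniform state gives a uniform state. Hence $W_k=F_1\circ\cdots\circ F_k(Z)$ is uniform for each fixed $k$. When $N\le k$ we have $W_k=W$, because $F_N$ is constant with value $y$. Thus $P(W\ne W_k)\le e^{-k}$ for every $k$, and $W$ is uniform.

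The sampler takes $(2N-1)T$ steps. Since $E[N]\le e/(e-1)$, the mean is at most
$$\frac{e+1}{e-1}\,T\le1.76\,n^3(\ln n+1).$$
Taking more than $2kT$ steps requires $N>k$, which gives the tail bound. The other costs are $O(n^2)$ for relabelling and $O(n)$ for each restart of the bounding chain. □

**Remark 8.** For every $n\ge2$, the bound on the mean is below both of those in [6, Lemma 10]: $1.8\,n^3(\ln n+1)$ for fixed blocks and $4.3\,n^3\ln n$ for doubling blocks. Blocks of length $\lceil(16/\pi^2)n^3\ln n\rceil$ give $P(N>k)\le n^{-k}$, again by Theorem 5. The exactness argument does not need the blocks to have equal lengths, so it also covers the doubling schedule.

## 5. Conclusions

Distinct linear extensions are never comparable under $\le$, so this order shows no monotonicity on $\Omega$ itself. Among placements, a single state lies above all of $\Omega$, and by (1) a monotone coupling of unconstrained transpositions stays monotone under every partial order. The bounding chain is the walk started from that state, with holes removed at position $n$. Its running time is governed by a random walk on a path, and the partial order plays no part in it.
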